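# The sample complexity of causal effects in graphs with high-dimensional discrete variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification theory says which causal effects can be computed from the exact law of the observed variables. We ask how many observations are needed when the variables have many categories. For every directed acyclic graph, with or without hidden variables, we show that under overlap the answer is governed by one number, the *hedge width* $N$. Join two vertices by a bidirected edge when the variables shared by their families have more than $t$ joint categories. Then $N$ is the least $t$ at which the effect is identified. It is computable in polynomial time, and it can be smaller than every adjustment set by an arbitrary power.

We prove that order $N$ observations always suffice for any fixed accuracy. They are also necessary, in every graph, if a small fixed fraction of the records may be corrupted. For clean data we prove that the sample complexity is still $N^{1-o(1)}$ in a broad class of graphs. Outside that class it can equal $N^{1-1/\chi}$, where $\chi$ is the chromatic number of an arbitrary undirected graph. The exact exponent for clean data is therefore NP-hard to compute.

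## 1 Introduction

Given a causal graph, a complete algorithm decides whether an effect is a functional of the observed law (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). The only obstruction is a subgraph called a hedge. This theory treats every measured variable as fully available. In a finite sample, a variable with very many categories may be of little more use than an unmeasured one (Robins and Ritov, 1997).

Zeng, Balakrishnan, Han and Kennedy (2024) made this quantitative for a treatment, an outcome and one confounder with $d$ categories. They showed that the usual estimators are consistent when $n\gg d$, and that no estimator is consistent when $n\log n\lesssim d$. Tan and Syrgkanis (2026) closed the logarithmic gap. Zeng et al. also found settings in which collisions, meaning repeated observations of a category, lower the requirement to $n\gg\sqrt d$. They asked for the corresponding limits for other causal functionals. The basic question is what plays the role of $d$ in a general graph.

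Existing results for general graphs do not determine this quantity. Semiparametric analyses keep the law fixed or assume convergence rates for the nuisance estimators (Rotnitzky and Smucler, 2020; Jung et al., 2021). Bhattacharyya et al. (2020) posed the problem of finite-sample estimation under the complete identification criterion. Bhattacharyya et al. (2021) learn the joint interventional law from a sample whose size is a power of the alphabet size, with an exponent depending on in-degrees and confounded components. Choo et al. (2024) give bounds in terms of the number of categories in an adjustment set. For a single effect, we will see that neither the largest conditional probability table nor the smallest adjustment set gives the right order.

Our proofs use several earlier ideas. The upper bound combines the factorization of Tian and Pearl (2002), minimum distance estimation (Yatracos, 1985), and the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Its decoupling step is a quantitative relative of the conditional independence arguments in hypergraph regularity (Tao, 2007). Our first lower bound adapts the parity models of Shpitser and Pearl (2006). The second extends moment matching to graphs by means of a theorem of Haight (1973), which Anbalagan et al. (2015) used for a related covering purpose.

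There are four main contributions.

1. We define the hedge width $N$ and construct, for every graph, an estimator whose error is bounded by a power of $N/n$ plus the fraction of corrupted records.
2. We prove a lower bound for every graph. It shows that the sample complexity under contamination has order exactly $N$.
3. For clean data, we show that no power of $N$ can be saved when a widest hedge satisfies two local conditions and the covariates have enough categories.
4. We construct graphs whose sample complexity for clean data has order $N^{1-1/\chi}$. Unless P = NP, no efficiently computable graphical formula gives this exponent in general.

Section 2 describes the model. Section 3 defines the width and gives the first two results. Section 4 studies collisions and gives the other two. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Setup and Notation

### 2.1 Data Generating Process

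Let $G$ be a known directed acyclic graph on a set $V$ of $k$ vertices. Vertex $v$ carries a discrete variable $X_v$ with $d_v\in\{2,3,\dots,\infty\}$ categories. The joint law is
$$\prod_{v\in V}p_v(x_v\mid x_{\mathrm{pa}(v)}).$$
Some vertices may be hidden, and these have $d_v=\infty$. We see $n$ independent copies of the other variables. A nonempty set $\mathbf A$ of treatments and an outcome $Y\notin\mathbf A$ are observed and take values $\pm1$. The outcome has no children.

We allow a contamination level $\eta\in[0,1]$. A possibly randomized adversary, who knows the law and the values of all variables, may replace at most $\eta n$ records. The case $\eta=0$ is ordinary sampling.

### 2.2 Causal Assumptions and Other Notation

The target is the mean outcome when every treatment is set to 1:
$$\psi=\sum_x x_Y\,1\{x_{\mathbf A}=1\}\prod_{v\notin\mathbf A}p_v(x_v\mid x_{\mathrm{pa}(v)}).$$
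Fix $\epsilon\in(0,1/2)$.

**Assumption 1 (Positivity).** For $a\in\mathbf A$, all values of $p_a$ lie in $[\epsilon,1-\epsilon]$.

**Assumption 2 (Overlap).** For $v\ne Y$ and all arguments, $p_v(x_v\mid x_{\mathrm{pa}(v)})\ge\epsilon\,p_v(x_v\mid x'_{\mathrm{pa}(v)})$.

Let $\mathcal D(G,\epsilon)$ be the set of models $\theta=(p_v)_{v\in V}$ satisfying both assumptions. Assumption 2 places no restriction on vertices without parents, and it allows arbitrarily rare categories. For one confounder, one treatment and the outcome, this is exactly the model of Zeng et al. (2024).

Define the minimax risk and the sample complexity by
$$\mathcal R(n,\eta)=\inf_{\hat\psi}\ \sup_{\theta,\ \text{adversary}}\mathbb E(\hat\psi-\psi_\theta)^2,\qquad n^*(\delta,\eta)=\inf\{n:\mathcal R(n,\eta)\le\delta^2\}.$$
The family of $v$ is $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$. For $S\subseteq V$ put $d(S)=\prod_{v\in S}d_v$. Let $D$ be the set of vertices with a directed path to $Y$ that contains no treatment, including $Y$ itself. We write $P_\theta\phi$ for the mean of a function $\phi$ of the observed variables. Unless stated otherwise, constants depend only on $k$ and $\epsilon$.

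## 3 Hedge Width

Give each pair of distinct vertices the weight
$$w_{uv}=d\big(\mathrm{fa}(u)\cap\mathrm{fa}(v)\big).$$
Let $G_t$ be $G$ together with a bidirected edge $u\leftrightarrow v$ whenever $w_{uv}>t$. A set is *connected* if the bidirected edges inside it connect it.

**Definition 1.** A *hedge* in $G_t$ is a pair of connected sets $R\subseteq F$ such that $\emptyset\ne R\subseteq D$, the set $F$ contains a treatment, and every vertex of $F\setminus R$ has a child in $F$. The *hedge width* $N$ is the least $t\ge1$ for which $G_t$ has no hedge. If there is no such $t$, then $N=\infty$.

Hedges can be found by the usual identification recursion. For each connected component $R$ of $D$, start from $F=V$ and apply the following operations until neither changes $F$:

- Delete a vertex of $F\setminus R$ that has no child in $F$.
- Replace $F$ by its connected component containing $R$.

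Neither operation removes a vertex of a hedge whose smaller set lies in $R$. Thus a hedge exists exactly when some final set contains a treatment. At most $k^2$ thresholds need to be tried, so $N$ is computable in polynomial time. If $N>1$, some hedge is connected by edges of weight at least $N$. We call it a *widest hedge*.

To interpret the definition, note that every mechanism whose family contains $S$ can evaluate a given function of $X_S$. If $d(S)$ greatly exceeds $n$, the analyst cannot learn this function, and it acts as an unmeasured common cause.

| Graph | Categories | $N$ |
|---|---|---|
| $X\to A\to Y$, $X\to Y$ | $d_X=d$ | $2d$ |
| $A\to M\to Y$, hidden $U\to A,Y$ | $d_M=d$ | $d$ |
| $A\leftarrow X_1\to Z\leftarrow X_2\to Y$, $A\to Y$ | $d_1,d_2$, and $d_Z=2$ | $2$ |
| The previous graph with $Z\to Y$ added | the same | $d_1\wedge2d_2$ |
| $A\leftarrow X_i\to X_i'\to Y$ for $i\le r$, $A\to Y$ | $d$ for each covariate | $d$ |

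In the last graph, every adjustment set has at least $d^r$ categories. The treatment and outcome mechanisms each have at least $d^r$ free parameters. Nevertheless, the next theorem shows that $n\gg d$ suffices.

### 3.1 Upper Bound

The main step shows that a small class of moments nearly determines the effect.

**Proposition 1.** *There is $c=c(k)\in(0,1/2]$ with the following property. If $N<\infty$ and $m\ge N$ is an integer, there is a finite class $\mathcal T$ of $[-1,1]$-valued functions of the observed variables such that $\log|\mathcal T|\lesssim m$ and*
$$|\psi_\theta-\psi_{\theta'}|\lesssim\max_{\phi\in\mathcal T}|P_\theta\phi-P_{\theta'}\phi|+(N/m)^c\qquad\text{for all }\theta,\theta'\in\mathcal D(G,\epsilon).$$

The proof draws a random pair of models and reveals their mechanisms at about $m$ random points. After this conditioning, groups of mechanisms with no edge of $G_N$ between them are almost independent at a typical point. The posterior means therefore obey the factorization used by the identification algorithm, although the mechanisms themselves may remain almost entirely unknown.

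Our estimator chooses a model whose moments over $\mathcal T$ are closest to the empirical ones, and reports its effect.

**Theorem 1.** *For every graph and all alphabet sizes,*
$$\mathcal R(n,\eta)\lesssim(N/n)^c+\eta^2,$$
*where $c>0$ depends only on $k$.*

### 3.2 Minimax Lower Bound

**Theorem 2.** *There is $c_0=c_0(k,\epsilon)>0$ such that, for every graph and all alphabet sizes,*
$$\mathcal R(n,\eta)\ge c_0\qquad\text{whenever }n\le c_0\big(\sqrt N\vee\eta N\big).$$
*If $N=\infty$, the bound holds for all $n$ and $\eta$.*

The two theorems give a finite-sample form of the completeness of the hedge criterion.

**Corollary 1.** *There are $c_1,C>0$ such that, whenever $0<\delta\le c_1$ and $0<\eta\le c_1\delta$,*
$$c_0\,\eta N\le n^*(\delta,\eta)\le C\delta^{-2/c}N.$$
*Thus, at fixed accuracy and contamination level, the sample complexity has order exactly $N$ in every graph.*

## 4 Role of Collisions

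For clean data, Theorems 1 and 2 place the sample complexity between $\sqrt N$ and $N$. The gap arises because an estimator may exploit a vanishing fraction of colliding records. We first give conditions under which this cannot improve the exponent.

### 4.1 Graphs Where the Width Is Sharp

Call a widest hedge $(F,R)$ *anchored* if it satisfies two conditions.

1. Every treatment in $F$ has a child in $R$.
2. The set $R$ has a spanning tree of edges of weight at least $N$ with the following property. For each tree edge $\{u,v\}$, the set $S=(\mathrm{fa}(u)\cap\mathrm{fa}(v))\setminus\mathbf A$ contains a vertex $s$ with $S\subseteq\mathrm{fa}(s)$ or $d_s=\infty$.

**Theorem 3.** *For each $\beta\in(0,1)$ there are $q$ and $c_2>0$, depending only on $(k,\epsilon,\beta)$, such that the following holds. If some widest hedge is anchored and $d_v\ge q$ for all $v\notin\mathbf A\cup\{Y\}$, then*
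$$\mathcal R(n,0)\ge c_2\qquad\text{whenever }n\le c_2N^{1-\beta}.$$

The edge condition holds with $s=u$ if $u\to v$. It also holds for nonadjacent $u,v$ whose common non-treatment parents form a nonempty clique, by taking the last of them. This gives a simple sufficient condition for graphs with baseline covariates.

**Corollary 2.** *Fix a graph in which each treatment has $Y$ as its only child, and in which no two nonadjacent vertices have two nonadjacent common parents. Let the alphabets of the other variables grow to infinity, with $N<\infty$. Uniformly consistent estimation from clean data is possible if $n/N\to\infty$. It is impossible if $n=O(N^{1-\beta})$ for some $\beta>0$.*

Theorem 3 requires two priors that agree on every bounded cluster of colliding records. The hidden quantities enter several mechanisms at once, so the moment equations are nonlinear and the usual duality with polynomial approximation is unavailable. We first solve the equations with signed weights. A rank argument then produces solutions that are valid probability models close to the uniform one.

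### 4.2 Graphs Where Collisions Help

Let $H$ be an undirected graph on $\{1,\dots,r\}$ with chromatic number $\chi\ge2$. Define a causal graph $G_H$ as follows.

- Two roots $X_1,X_2$ have $d$ categories each.
- Mediators $M_1,\dots,M_r$ have $q$ categories each, where $2\le q\le d$. Each is a child of both roots and a parent of $Y$.
- For each ordered pair $(i,j)$ of neighbours in $H$, there are a hidden root $U_{ij}$ and a treatment $A_{ij}$, with arrows $M_j\leftarrow U_{ij}\to A_{ij}\to M_i$.

**Theorem 4.** *The width of $G_H$ is $N=d^2$. For every sufficiently small fixed $\delta>0$,*
$$n^*(\delta,0)\asymp N^{1-1/\chi}\qquad\text{as }d\to\infty,$$
*with constants depending on $(H,q,\epsilon,\delta)$.*

The estimator is a statistic of order $\chi$, in the spirit of the second-order estimator of Zeng et al. (2024, Section 5.2). The case $\chi=2$ shows that the term $\sqrt N$ in Theorem 2 cannot be improved. These graphs have widest hedges satisfying the first anchoring condition, so the second cannot be dropped from Theorem 3.

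The sample complexity of $G_H$ is $O(N^{2/3})$ at every fixed accuracy exactly when $H$ is 3-colourable. Since that problem is NP-complete (Garey et al., 1976), we obtain the following.

**Corollary 3.** *Given a causal graph whose observed variables each have either 2 or $d$ categories, it is NP-hard to determine the exponent of $d$ in the sample complexity for clean data.*

## 5 Discussion

The results suggest a simple diagnostic. Add a bidirected edge wherever two families share more categories than there are observations, and run the identification algorithm. If it succeeds at a threshold well below $n$, the effect can be estimated. If it fails at a threshold well above $n$, any accurate estimator can be defeated by changing a small fraction of the records.

Several questions remain. We determine the dependence on alphabet sizes at fixed accuracy, but the exponent $c$ in Theorem 1 is small and is not sharp. For one confounder, the rates cited in the introduction are better. Our constants grow rapidly with $k$, and the minimum distance estimator is not computationally efficient. Finally, Assumption 2 matters. If $X_i'$ could copy $X_i$ in the last row of the table, the model would contain a single confounder with $d^r$ categories. A theory without overlap would need to account for such copying.

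# Appendix

## A Proof of Main Results

### A.1 Proof of Proposition 1

We use the following lemma, proved in Section B.1. On a product space, a function has *scope* $E$ if it depends only on the coordinates in $E$. Call $E$ *light* if those coordinates have at most $N$ joint values. Write $\mathrm I$ for mutual information.

**Lemma 1.** *Let $\Omega$ be a product probability space with at most $2k$ coordinates. Let $\xi$ be a random tuple of $2k$ measurable binary functions on $\Omega$, with fixed scopes and finitely many realizations. Let $a,b$ be subtuples such that each scope in $a$ meets each scope in $b$ in a light set. Independently of $\xi$ and of each other, draw $W,W_1,W_2,\dots$ from $\Omega$ and draw $T$ uniformly from $\{m,\dots,2m-1\}$. Put $\mathcal H=(T,(W_i,\xi(W_i))_{i\le T})$. Then, for $m\ge N$,*
$$\mathrm I\big(a(W);b(W)\mid\mathcal H,W\big)\le C(N/m)^{2c},$$
*where $C$ and $c\in(0,1/2]$ depend only on $k$.*

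Put $\gamma=(N/m)^c$, so that $m^{-1/2}\le\gamma\le1$. Replacing $Y$ by a fair sign with probability $1/2$ halves $\psi$. A test function for the modified law averages to a test function for the original law. After decreasing $\epsilon$, we may therefore assume $p_Y\in[\epsilon,1-\epsilon]$.

Let $L=\{v:d_v\le N\vee2\}$. These vertices are observed, and all our tests will be functions of $X_L$. In this proof $P_\theta$ is the law of $X_L$.

Fix a product law $\lambda=\bigotimes_{v\in L}\lambda_v$ that is uniform on $\mathbf A\cup\{Y\}$. Let $\mathcal M_\lambda$ consist of the models with
$$p_v(x_v\mid x_{\mathrm{pa}(v)})=f_v(x_{\mathrm{fa}(v)})\lambda_v(x_v),\qquad\epsilon^2\le f_v\le\epsilon^{-2}.$$
For $v\notin L$, the law $\lambda_v$ is arbitrary and may vary with the model. Steps 1–4 prove the proposition for $\mathcal M_\lambda$.

**Step 1: Binary encoding.** For $v\notin L$, realize $\lambda_v$ as the image of a uniform coordinate in $[0,1]$. Give every vertex one further uniform coordinate $u_v$. Together with $x_L\sim\lambda$, these form a product space $\Omega$ that does not depend on the model. Put $\xi_v=1\{u_v\le\epsilon^2f_v\}$. For $S\subseteq V$ define
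$$Q_S(x_L)=\int\prod_{v\in S}f_v=\epsilon^{-2|S|}\int\prod_{v\in S}\xi_v,$$
where the integrals are over all continuous coordinates. Then $\epsilon^{2k}\le Q_S\le\epsilon^{-2k}$, and $Q_V$ is the density of $P_\theta$ with respect to $\lambda$. Every parent of a vertex in $D$ lies in $D\cup\mathbf A$, so
$$\psi=\int2^{|\mathbf A|}1\{x_{\mathbf A}=1\}\,x_Y\,Q_D\,d\lambda.\tag{1}$$

**Step 2: A random pair of models.** Draw $(\theta,\theta')$ from any finitely supported distribution on $\mathcal M_\lambda^2$. Let $\xi$ contain the encodings of both models, and take $\mathcal H$ as in Lemma 1. Write $\bar Q_S=\mathbb E[Q_S\mid\mathcal H]$, and use primes for the second model.

Suppose $S$ is the disjoint union of $S_1$ and $S_2$, with no bidirected edge of $G_N$ between them. Lemma 1 applies to $(\xi_v)_{v\in S_1}$ and $(\xi_v)_{v\in S_2}$. By Pinsker's inequality, the conditional covariance of $\prod_{S_1}\xi_v(W)$ and $\prod_{S_2}\xi_v(W)$ given $(\mathcal H,W)$ has expected absolute value $O(\gamma)$. The two conditional means share no continuous coordinate, so the integral of their product over these coordinates factorizes. Hence
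$$\mathbb E\int|\bar Q_S-\bar Q_{S_1}\bar Q_{S_2}|\,d\lambda\lesssim\gamma.\tag{2}$$
The same bound holds for $\theta'$.

**Step 3: The identification recursion.** Put $\Delta(S)=\mathbb E\int|\bar Q_S-\bar Q'_S|\,d\lambda$. We have three rules.

(a) If $v\in S$ has no child in $S$, then $\Delta(S\setminus v)\le\Delta(S)$. Indeed, $Q_{S\setminus v}$ equals $\int Q_S\,d\lambda_v$ when $v\in L$, and equals $Q_S$ otherwise.

(b) For $S,S_1,S_2$ as in Step 2,
$$\Delta(S)\lesssim\Delta(S_1)+\Delta(S_2)+\gamma,\qquad\Delta(S_2)\lesssim\Delta(S)+\Delta(S_1)+\gamma.$$
This follows from (2), because multiplication and division are Lipschitz on $[\epsilon^{2k},\epsilon^{-2k}]^2$.

(c) In the same situation, $\Delta(S_1)+\Delta(S_2)\lesssim\Delta(S)+\gamma$. We use induction on $|S|$, the empty case being trivial. Let $v$ be the last vertex of $S$ in a topological order, say $v\in S_2$. The induction hypothesis and (a) give $\Delta(S_1)\lesssim\Delta(S\setminus v)+\gamma\le\Delta(S)+\gamma$. Rule (b) then bounds $\Delta(S_2)$.

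For a component $R$ of $D$ in $G_N$, run the recursion of Section 3. By (a) and (c), its final set satisfies $\Delta(F)\lesssim\Delta(V)+\gamma$. There is no hedge, so $F$ contains no treatment. Each vertex of $F$ has a directed path to $R$ inside $F$, and therefore $F\subseteq D$. Since $F$ is connected, $F=R$. Combining the components by (b) gives $\Delta(D)\lesssim\Delta(V)+\gamma$.

By (1), $\psi$ is the integral over $\Omega$ of a known bounded function times $\prod_{v\in D}\xi_v$. Its Monte Carlo estimate from $W_1,\dots,W_m$ is determined by $\mathcal H$. Thus $\mathbb E|\psi-\mathbb E[\psi\mid\mathcal H]|\lesssim m^{-1/2}$, and likewise for $\psi'$. Using (1) again, $\mathbb E|\psi-\psi'|\lesssim\Delta(D)+\gamma$.

The test $\phi=\mathrm{sign}(\bar Q_V-\bar Q_V')$ is a function of $\mathcal H$ and satisfies $\mathbb E[P_\theta\phi-P_{\theta'}\phi]=\Delta(V)$. We have proved
$$\mathbb E|\psi-\psi'|\le C\,\mathbb E[P_\theta\phi-P_{\theta'}\phi]+C\gamma.\tag{3}$$
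Once $T$ and the points $W_i$ are fixed, $\phi$ has at most $2^{4km}$ possible values.

**Step 4: All pairs.** Choose a finite set $\mathcal N\subseteq\mathcal M_\lambda$ whose vectors $(P_\theta,\psi_\theta)$ form a $1/m$-net in $\ell_1$. Since $d(L)\le(2m)^k$, we can arrange $\log|\mathcal N|\lesssim m^{k+1}$.

Say that $\phi$ *serves* a pair of models if
$$Z:=C(P_\theta\phi-P_{\theta'}\phi)+C\gamma-|\psi-\psi'|\ge-\gamma.$$
Apply (3) to the uniform distribution on any nonempty set of pairs from $\mathcal N$. We have $\mathbb EZ\ge0$ and $Z\le3C$, so $\mathbb P(Z\ge-\gamma)\ge\gamma/(3C+1)$. For some choice of $T$ and the points $W_i$, at most $2^{4km}$ tests therefore serve this fraction of the pairs.

Remove the served pairs and repeat. All pairs are served after $O(m^{k+2})$ rounds. The resulting class $\mathcal T_\lambda$ has logarithmic size $O(m)$. By the net property, it satisfies the proposition on $\mathcal M_\lambda$.

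**Step 5: Unknown marginals.** Let $\mathcal T$ contain $\mathcal T_\lambda$ for every $\lambda$ whose marginals outside $\mathbf A\cup\{Y\}$ have masses in $m^{-1}\mathbb Z$. There are at most $2^{k(m+N)}$ such laws. Add all $\pm1$-valued functions of a single coordinate in $L$. We still have $\log|\mathcal T|\lesssim m$.

Take $\theta,\theta'\in\mathcal D(G,\epsilon)$ and let $\kappa=\max_{\mathcal T}|P_\theta\phi-P_{\theta'}\phi|$. Let $\rho_v$ be uniform for $v\in\mathbf A\cup\{Y\}$, and otherwise let it be the marginal law of $X_v$ under $\theta$. Define $\rho'_v$ similarly. For $v\in L$, the single-coordinate tests give $\|\rho_v-\rho_v'\|_1\le\kappa$. An empirical measure of $m$ draws has expected $\ell_1$ error at most $\sqrt{d_v/m}$. Hence one of our laws $\lambda$ has marginals within $O(\kappa+\gamma)$ of both $\rho_v$ and $\rho'_v$.

The assumptions give $p_v=r_v\rho_v$ with $r_v\in[\epsilon,1/\epsilon]$, where we put $r_v=1$ on null categories. For $v\in L$, replace $p_v$ by $r_v\lambda_v/\sum_{x_v}r_v\lambda_v$. The new model lies in $\mathcal M_\lambda$, and each conditional law has moved by at most $2\epsilon^{-1}\|\lambda_v-\rho_v\|_1$. Coupling the vertices in topological order shows that $P_\theta$ and $\psi_\theta$ move by $O(\kappa+\gamma)$. Do the same for $\theta'$ and apply Step 4. ∎

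### A.2 Proof of Theorem 1

We may assume $n\ge N$. Take $m=\lceil\sqrt{Nn}\rceil$ in Proposition 1. Let $\mathbb P_n$ and $\tilde{\mathbb P}_n$ be the empirical laws before and after contamination. Choose $\hat\theta$ to minimize $\max_{\mathcal T}|P_\theta\phi-\tilde{\mathbb P}_n\phi|$ to within $1/n$. Then
$$\max_{\mathcal T}|P_{\hat\theta}\phi-P_\theta\phi|\le2\max_{\mathcal T}|\mathbb P_n\phi-P_\theta\phi|+4\eta+1/n.$$
By Hoeffding's inequality and a union bound, the maximum on the right has second moment $O(m/n)$. Therefore
$$\mathbb E(\psi_{\hat\theta}-\psi_\theta)^2\lesssim m/n+\eta^2+(N/m)^{2c}\lesssim(N/n)^c+\eta^2.\qquad∎$$

### A.3 Proof of Theorem 2

We first give a construction of priors that will also be used for Theorem 3. In both proofs we may assume that $N$ is large, since decreasing the constant makes the statement vacuous for bounded $N$. If $N=\infty$, replace it by an arbitrarily large finite number. In each infinite alphabet we use only a sufficiently large finite subset.

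**Step 1: Schemes and priors.** A *scheme* has at most $k$ indices $e$. Each has a set $S_e\subseteq V\setminus(\mathbf A\cup\{Y\})$ with $d(S_e)\ge2^{-k}N$, and a finitely supported law for a *type* $\tau_e$. Each vertex has a *payload* with at most $q$ values, which are $\pm1$ for the treatments and the outcome. The payload kernel at $v$ may depend on the parents' payloads and on the types $\tau_e$ with $S_e\subseteq\mathrm{fa}(v)$. The kernels must satisfy Assumptions 1 and 2, with the types counted as parents. Let $\Psi$ be the effect when the types are drawn independently.

Suppose $d_v\ge q$ for $v\notin\mathbf A\cup\{Y\}$. Let each such variable consist of its payload and an independent uniform *tag* with $\lfloor d_v/q\rfloor$ values. A *cell* of $e$ is a joint value of the tags in $S_e$. Assign an independent type to every cell of every $e$, once and for all. Each observation uses the types of its own cells. Every assignment gives a member of $\mathcal D(G,\epsilon)$, so we have defined a prior.

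Given the tags of one observation, another shares a cell with it with probability at most $C_q/N$, where $C_q$ depends only on $k$ and $q$. The effect $\psi$ is an average over tags of quantities in $[-1,1]$ with prior mean $\Psi$. Two of these quantities are independent when their tags share no cell. Hence
$$\mathbb E\psi=\Psi,\qquad\mathrm{Var}(\psi)\le C_q/N.\tag{4}$$

We use the following standard testing bound. Suppose two priors, with their adversaries, give data laws within total variation distance $1/4$. Suppose each puts $\psi$ within $s/4$ of its own centre with probability at least $7/8$, and the centres are $s$ apart. Then
$$\mathcal R\ge s^2/64.\tag{5}$$
Indeed, the test that selects the nearer centre has error probabilities summing to at least $3/4$. So under one of the priors, $|\hat\psi-\psi|\ge s/4$ with probability at least $1/4$.

**Step 2: Two schemes.** Take a widest hedge and put $J=F\setminus R$. Choose a spanning tree $\mathcal E$ of $F$ containing a spanning tree $\mathcal E_R$ of $R$, with all weights at least $N$. For $e=\{u,v\}$ put $S_e=(\mathrm{fa}(u)\cap\mathrm{fa}(v))\setminus\mathbf A$. For each $v\in J$ choose a child $c(v)\in F$. For each $v\in D\setminus\{Y\}$ choose a child $c'(v)\in D$.

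All payloads $x_v$ are signs. Put $\omega_v=\prod_{u:c'(u)=v}x_u$. For $U\subseteq D$,
$$\prod_{v\in U}x_v\omega_v\equiv x_Y\quad\text{if and only if}\quad U=D.\tag{6}$$
To see this, note that the identity requires $Y\in U$, and requires $u\in U$ exactly when $c'(u)\in U$.

Fix a small $\alpha>0$. Let $g_v=1+\alpha x_v\omega_v$ for $v\in D\setminus R$, and let $g_v=1$ otherwise. The null scheme has kernels $g_v/2$ and ignores the types. Its effect is zero by (6).

In the alternative scheme, the type of $e$ consists of independent fair signs $\kappa_{e,*}$ and $\kappa_{e,U}$ for $U\subseteq J\cap D$. The kernels are $f_v/2$, where
$$f_v=g_v+1\{v\in R\}\,\alpha x_v\omega_v\prod_{e\in\mathcal E_R,\,e\ni v}\kappa_{e,*}+1\{v\in F\}\sum_{U\subseteq J\cap D}b_{v,U}\,x_v\,h_{v,U}\prod_{e\in\mathcal E,\,e\ni v}\kappa_{e,U}$$
and
$$h_{v,U}=\omega_v^{1\{v\in U\cup R\}}\prod_{u\in J\setminus U,\ c(u)=v}x_u.$$
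For each $U$, choose the numbers $b_{v,U}$ with equal modulus and with $\prod_{v\in F}b_{v,U}=-\alpha^{|R|+|U|}$. Their modulus is at most $\alpha^{1/k}$. For small $\alpha$, all kernel values therefore lie in $[\epsilon,1-\epsilon]$.

Expand $\prod_vf_v$ and average over the signs. Since the trees are connected, a surviving term uses each label $U$ at all of $F$ or nowhere, and uses the label $*$ at all of $R$ or nowhere. It can thus use at most one label. Also $\prod_{v\in F}x_vh_{v,U}=\prod_{v\in U\cup R}x_v\omega_v$. Consequently
$$\mathbb E\prod_{v\in F}f_v=\prod_{v\in F}g_v+\alpha^{|R|}\prod_{v\in R}x_v\omega_v\Big(\prod_{v\in J}g_v-\sum_{U\subseteq J\cap D}\alpha^{|U|}\prod_{v\in U}x_v\omega_v\Big)=\prod_{v\in F}g_v.$$
A single observation therefore has the null law. On the other hand, $F\not\subseteq D$, so no label $U$ survives in the product over $D$. This gives
$$\mathbb E\prod_{v\in D}f_v=\Big(1+\alpha^{|R|}\prod_{v\in R}x_v\omega_v\Big)\prod_{v\in D\setminus R}g_v.$$
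By (6), the alternative has $\Psi=\alpha^{|D|}$.

**Step 3: Removing collisions.** Under the alternative prior, call an observation *bad* if it shares a cell with another. Given the tags, the remaining payloads are independent and have the null law. Redrawing the bad payloads from that law produces an exact null sample. The adversary does so whenever there are at most $\eta n$ bad observations.

The expected number of bad observations is $O(n^2/N)$. By Markov's inequality, the adversary fails with probability at most
$$\frac{Cn^2}{N(1\vee\eta n)}.$$
This is at most $1/4$ in the stated range if $c_0$ is small. Now apply (4) and (5). ∎

### A.4 Proof of Theorem 3

Fix an integer $\ell\ge1/\beta$. Use the notation of Section A.3 for an anchored hedge. Choose $c(a)\in R$ for each treatment $a\in J$, and choose $\mathcal E_R$ as in the second anchoring condition. For $e\in\mathcal E_R$, call the vertex $s$ in that condition the *host* of $e$. If its alphabet is infinite, replace $S_e$ by $\{s\}$. In either case the host can read $\tau_e$, and both ends of $e$ can read the host's payload.

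Haight's theorem states that for every $j$ there are a finite cyclic group $\Gamma$ and a set $B_0\subseteq\Gamma$ with $B_0-B_0=\Gamma$ whose $j$-fold sumset is not $\Gamma$ (Haight, 1973; Ruzsa, 2016, Lemma 4.1). Apply it with $j=2\ell|J|$, and let $B$ be the $2\ell$-fold sumset of $B_0$. Then:

- **(H1)** Some $\gamma_*\in\Gamma$ is not a sum of $|J|$ elements of $B$.
- **(H2)** Any $2\ell$ elements of $\Gamma$ can be moved into $B$ by a common translation.

For (H2), write the elements as $b_i-b_i'$ with $b_i,b_i'\in B_0$, and translate by $\sum_ib_i'$.

A *core model* has the following variables: $x_v\in\Gamma$ for $v\in J\setminus\mathbf A$, signs $x_a$ for $a\in J\cap\mathbf A$, signs $y_v$ for $v\in R$, and flags $z_e\in\{0,1\}$ for $e\in\mathcal E_R$. Its parameters are:

- weights $\nu_e$ on $K$ types, for each $e\in\mathcal E$;
- flag probabilities $\pi_e(\tau_e)$, for each $e\in\mathcal E_R$;
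- a conditional probability table $f_v$ for each $v\in F$, with rows indexed by $(x_u)_{c(u)=v}$ and by the types and flags of the edges at $v$.

Let $\Theta_K$ be the affine space of these parameters. Each weight vector and each table row must sum to one, but negative entries are allowed.

A *pattern* specifies a partition of $\{1,\dots,\ell\}$ for each edge. It determines a joint law of $\ell$ core observations, in which each block shares one independently drawn type. Let $\Phi$ list these laws for all patterns. Let $\Psi_0$ be the mean of $\prod_{v\in R}y_v$ when the treatments are set to 1. Both are polynomials in the parameters, so they are defined on all of $\Theta_K$.

**Lemma 2.** *For some $K$, every neighbourhood of the uniform model in $\Theta_K$ contains two points with the same $\Phi$ and different $\Psi_0$.*

The lemma is proved in Section B.2. Turn each of its two points into a scheme as follows. Each flag is generated as part of its host's payload. Each $v\in D\setminus R$ draws an independent sign $y_v$ with small mean $\alpha>0$. Each $v\in D$ records
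$$o_v=y_v\prod_{u:c'(u)=v}o_u$$
in place of $y_v$, along with its other core variables and hosted flags. Vertices with no role draw fair signs. Then $Y=o_Y=\prod_{v\in D}y_v$, so the effect of the scheme is $\alpha^{|D\setminus R|}\Psi_0$.

The payloads have at most $q=2^{k+1}|\Gamma|$ values. Their kernels can be made arbitrarily close to uniform, so they satisfy the assumptions. The two schemes do not depend on the alphabet sizes. There are finitely many graphs and hedges on $k$ vertices, so the gap between their effects is bounded below in terms of $(k,\epsilon,\beta)$.

Join two observations if they share a cell. Given the tags, different connected clusters are independent under either prior. Since $\Phi$ agrees, a cluster of size at most $\ell$ has the same law under both. A larger cluster contains a tree on $\ell+1$ observations. Removing leaves one at a time shows that a given tree occurs with probability at most $(C_q/N)^\ell$. The total variation distance between the data laws is therefore at most
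$$n^{\ell+1}(\ell+1)^{\ell-1}(C_q/N)^\ell.$$
This is at most $1/4$ when $n\le c_2N^{1-\beta}$ and $c_2$ is small. Apply (4) and (5). ∎

### A.5 Proof of Theorem 4

For $t<d^2$ and neighbours $i,j$, the sets $R=\{M_i,M_j\}$ and $F=R\cup\{A_{ij}\}$ form a hedge. For $t\ge d^2$, each treatment lies in a different bidirected component from its only child. Hence $N=d^2$. Write $X=(X_1,X_2)$.

**Lower bound.** Let $X$ be uniform and let the $U_{ij}$ be fair signs. Put $\alpha=1-2\epsilon$, and give $A_{ij}$ conditional mean $\alpha U_{ij}$. Choose signs $s_{ij}=-s_{ji}$ for the edges of $H$. Let $M_i$ be a sign with conditional mean $\tau_i(X)W_i$, where
$$W_i=\prod_{j\sim i}\big(1+s_{ij}A_{ij}U_{ji}/\alpha\big),\qquad\tau_i(X)\in\{-b,b\}.$$
Take $b>0$ small enough that $b|W_i|\le\alpha$, and put $Y=\prod_iM_i$. Both assumptions hold. Under the intervention the $W_i$ are independent with mean one, so $\psi=\mathbb E\prod_i\tau_i(X)$.

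Under each of two priors, draw $\tau(x)$ independently for each $x$, uniformly among the vectors with positive product or among those with negative product. The effects are exactly $b^r$ and $-b^r$.

Given all treatments, the $U_{ji}$ are independent with means $\alpha A_{ji}$. For $I\subseteq\{1,\dots,r\}$, it follows that
$$\mathbb E\Big[\prod_{i\in I}W_i\,\Big|\,\mathbf A\Big]=\prod_{i\in I}\prod_{j\sim i}(1+s_{ij}A_{ij}A_{ji}).$$
This vanishes if $I$ contains an edge of $H$. Hence the observed law in a category of $X$ is a linear combination of the monomials $\prod_{i\in I}\tau_i$ over independent sets $I$.

A product of fewer than $\chi$ such monomials omits some coordinate of $\tau$, so it has the same mean under both priors. The data laws can thus differ only when some category occurs at least $\chi$ times. This has probability at most $n^\chi/N^{\chi-1}$, and (5) gives the lower bound.

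**Upper bound.** Let $p=p_1\otimes p_2$ be the law of $X$. Under the intervention, the mediators are independent given $X$, because their hidden parents are disjoint. Call their conditional laws $\mu_i$. Then
$$\psi=\sum_m\mathbb E[Y\mid M=m]\,\pi(m),\qquad\pi(m)=\sum_xp(x)\prod_i\mu_i(m_i\mid x).$$
We have $\pi(m)\le\epsilon^{-k}\mathbb P(M=m)$, and $M$ has a fixed number of values. Empirical means therefore estimate the regression with error $O(n^{-1/2})$ in $L_1(\pi)$. It remains to estimate each $\pi(m)$.

Partition the vertices of $H$ into independent sets $I_1,\dots,I_\chi$. Let $E_c$ be the event that $A_{ij}=1$ for all $i\in I_c$ and $j\sim i$. It has probability at least $\epsilon^k$. Since $I_c$ is an independent set, $E_c$ is independent of $X$ and of the hidden parents of $M_{I_c}$. Thus
$$\mathbb P(X=x,\,M_{I_c}=m_{I_c}\mid E_c)=p(x)\prod_{i\in I_c}\mu_i(m_i\mid x).\tag{7}$$

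Fix a small $s>0$ and an integer $n_0\ge d/s$. From $n_0$ pilot observations, let $\hat p_i$ be the empirical marginal of $X_i$ plus $s/d$. Put $\hat p=\hat p_1\otimes\hat p_2$, so that $\hat p\ge s^2/N$. For a new draw of $X$, let $\rho_i=p_i(X_i)/\hat p_i(X_i)$ and $\rho=\rho_1\rho_2$. Then
$$\mathbb E|\rho_i^{-1}-1|\le\sqrt s+s,\qquad\mathbb E\rho_i^j\le j!.$$
The second bound uses $n_0s/d\ge1$ and the inequality $\mathbb E[\{(K+1)\cdots(K+j)\}^{-1}]\le(n_0u)^{-j}$ for $K\sim\mathrm{Bin}(n_0,u)$. So every moment of $\rho$ is bounded, and $\mathbb E|\rho^{\chi-1}-1|\to0$ uniformly as $s\to0$.

For each $c$, collect an independent $\mathrm{Poi}(n_0)$ number of new observations satisfying $E_c$. Let $K_c(x)$ count those with $X=x$ and $M_{I_c}=m_{I_c}$. Define
$$\hat\pi(m)=\sum_x\hat p(x)^{1-\chi}\prod_{c=1}^\chi\frac{K_c(x)}{n_0}.$$
The counts are independent Poisson variables with means at most $n_0p(x)$. By (7), the expected absolute bias given the pilot sample is at most $\mathbb E|\rho^{\chi-1}-1|$. The expected conditional variance is at most
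$$2^\chi\,\mathbb E\sum_x\hat p(x)^{2-2\chi}\Big(\frac{p(x)^{2\chi-1}}{n_0}+\frac{p(x)^\chi}{n_0^\chi}\Big)\lesssim\frac1{n_0}+\frac{(N/s^2)^{\chi-1}}{n_0^\chi}.$$

Choose $s$ small, and then take $n_0$ to be a large multiple of $N^{1-1/\chi}\ge d$. The procedure uses $O(n_0)$ observations in expectation. Stop it after a sufficiently large multiple of $n_0$, return zero if it has not finished, and clip the estimate of $\psi$ to $[-1,1]$. By Markov's inequality, the resulting risk is at most $\delta^2$. ∎

## B Proof of Auxiliary Results

### B.1 Proof of Lemma 1

Fix $\delta\in(0,1]$. List the non-light subsets of the scopes in $a$ in order of decreasing cardinality. There are at most $4^k$ of them. We eliminate them in turn by changing $a$.

At each stage, $a$ is a tuple of $s$ binary functions determined by $\xi$ and by auxiliary randomness $U$ independent of $(\xi,\mathcal H,W)$. Each of its scopes is contained in a scope of the original $a$, and is not an eliminated set. Write
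$$\mathcal I(a)=\mathrm I\big(a(W);b(W)\mid\mathcal H,W,U\big).$$

To eliminate $E$, split $a=(g,h)$, where $g$ consists of the functions with scope $E$. No scope in $h$ contains $E$, since the larger non-light sets have already been eliminated. Put $M=\lceil s/\delta\rceil$. Draw independent copies $Z_1,\dots,Z_M$ of $W_{E^c}$, and let $O_i=(h,b)(W_E,Z_i)$. By the chain rule,
$$\sum_{j=0}^{M-1}\mathrm I\big(g(W_E);O_{j+1}\mid O_1,\dots,O_j,\mathcal H,U,W_E,Z_1,\dots,Z_M\big)\le s.$$
In the $j$th term, the points $Z_{j+2},\dots,Z_M$ are irrelevant, and $Z_{j+1}$ can be replaced by $W_{E^c}$. Let $j^*$ be uniform on $\{0,\dots,M-1\}$, and put $U'=(U,j^*,Z_1,\dots,Z_M)$. We obtain
$$\mathrm I\big(g(W);(h,b)(W)\mid O_1,\dots,O_{j^*},\mathcal H,W,U'\big)\le\delta.\tag{8}$$

Define
$$a'(w)=\Big(h(w),\ \big((h,b)(w_E,Z_i)\,1\{i\le j^*\}\big)_{i\le M}\Big),$$
with auxiliary randomness $U'$. Adding $O_1,\dots,O_{j^*}$ to the first argument of $\mathcal I(a)$, and using the chain rule and (8), gives $\mathcal I(a)\le\mathcal I(a')+\delta$.

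The new scopes coming from $h$ are proper subsets of $E$. Those coming from $b$ are light subsets of $E$, by hypothesis. So $E$ is eliminated and no eliminated set reappears. The new tuple has at most $s+M(s+2k)$ functions.

At the end, $a$ consists of $s\le C\delta^{-K}$ functions with light scopes, where $C$ and $K$ depend only on $k$. The entire function $a$ then has at most $2^{sN}$ possible values. Applying the chain rule to the revealed points gives
$$\mathcal I(a)\le\frac1m\sum_{i=m}^{2m-1}\mathrm I\big(a;\xi(W_{i+1})\mid\xi(W_1),\dots,\xi(W_i),W_1,\dots,W_{2m},U\big)\le\frac{sN}m.$$
The original information is therefore at most $4^k\delta+C\delta^{-K}N/m$. Take $\delta=(N/m)^{1/(K+1)}$. ∎

### B.2 Proof of Lemma 2

**Step 1: Reduction to signed models.** The dimension of the target space of $\Phi$ does not depend on $K$. Let $r$ be the largest rank of the derivative $d\Phi$ over all $K$ and all points, and suppose it is attained on $\Theta_{K_0}$. We will construct a polynomial map $\Lambda:\Theta_{K_0}\times\mathbb R\to\Theta_K$, for some $K$, such that
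$$\Phi(\Lambda(\vartheta,t))=\Phi(\vartheta),\qquad\Psi_0(\Lambda(\vartheta,t))=\Psi_0(\Lambda(\vartheta,0))+t^{|R|}\,\Xi(\vartheta),\tag{9}$$
where $\Xi$ is a nonzero polynomial.

This proves the lemma. At a generic $(\vartheta,t)$, the map $(\Phi,\Psi_0)\circ\Lambda$ has rank $r+1$. So $d(\Phi,\Psi_0)$ has rank $r+1$ somewhere in $\Theta_K$. Its minors are polynomials, so it has this rank on a dense open set.

Choose a point of that set near the uniform model. Around it, $d\Phi$ has constant rank $r$. By the constant rank theorem, the fibre of $\Phi$ through the point is a manifold with tangent space $\ker d\Phi$. The derivative $d\Psi_0$ is nonzero on this space. Hence $\Psi_0$ is not locally constant on the fibre.

**Step 2: Zeros that $\ell$ observations cannot detect.** For $v\in J$, let $e(v)$ be the first edge on the tree path from $v$ to $R$. This is a bijection from $J$ to $\mathcal E\setminus\mathcal E_R$. Write $u\prec v$ if $u\in J$ and $e(u)=\{u,v\}$.

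We extend the type on $e(v)$ by a pair $(\kappa_v,f_v')$. Here $\kappa_v\in\Gamma$, and $f_v'$ is a table that $v$ uses in place of $f_v$. Its rows are indexed like those of $f_v$, and also by $(\kappa_u)_{u\prec v}$.

Put $\tilde x_v=x_v$ for $v\in J\setminus\mathbf A$ and $\tilde x_v=0$ otherwise. Put $\kappa_v=0$ for $v\in R$. For $v\in F$ define
$$\zeta_v=\tilde x_v+\kappa_v-\sum_{u:c(u)=v}\tilde x_u-\sum_{u\prec v}\kappa_u.$$
Each term occurs once with each sign, so $\sum_{v\in F}\zeta_v=0$.

Call $(\kappa_v,f'_v)$ *admissible* if $f'_v$ vanishes at every entry with $\zeta_v\notin B$. For a treatment, we require this only at entries with $x_v=1$. For each $\kappa_v$, the admissible tables form a nonempty affine space. By (H2), any $2\ell$ entries are unconstrained for some $\kappa_v$.

No nonzero polynomial of degree $j\le\ell$ on the affine space of tables vanishes on all admissible tables. This is clear for $j=0$. For $j\ge1$, its $j$th derivative is a constant nonzero multilinear form. That form is nonzero on some $j$ directions, each of which moves mass between two entries of a row. These directions are all tangent to one space of admissible tables, so the polynomial cannot vanish there.

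Evaluations at admissible tables therefore span the dual of the space of such polynomials. We obtain a finite list of admissible pairs, and signed weights $\sigma_v(\kappa,f';f)$ that are polynomial in $f$, such that
$$\sum_{\kappa,f'}\sigma_v(\kappa,f';f)\,h(f')=h(f)\qquad\text{whenever }\deg h\le\ell.\tag{10}$$
In particular, the weights sum to one. Give the extended type the weight $\nu_{e(v)}(\tau)\,\sigma_v(\kappa_v,f'_v;f_v)$, where $f_v$ is regarded as constant in $(\kappa_u)_{u\prec v}$.

We can also prescribe the weights at the uniform table. Any finitely supported solution of (10) for that table can be imposed by enlarging the list and adding its fixed difference from the current solution. We make the following choices.

- For a treatment, the marginal weights of $\kappa_v$ are uniform. The table that always returns $-1$ is admissible for every $\kappa_v$. Adding weights with total zero on these pairs gives the required marginal.
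- For any other vertex, $\kappa_v$ is uniform and $f'_v=g(\zeta_v)$. Here $g$ has an independent signed law on functions that are supported in $B$ and sum to one.

To justify the second choice, apply (10) to tables with one row. This represents the uniform row by rows supported on translates of $B$. Averaging over all translations of these rows preserves the representation, and gives rows $g(\cdot+\kappa_v)$ of the stated form. The table $g(\zeta_v)$ is a fixed linear function of this row, so it satisfies (10) at the uniform table.

This extension leaves $\Phi$ unchanged. To see this, sum out the pairs $(\kappa_v,f'_v)$ in order of increasing tree distance from $R$. When $v$ is reached, no remaining table involves $\kappa_v$. Each block of the pattern on $e(v)$ contributes a monomial of degree at most $\ell$ in $f'_v$. By (10), it is replaced by the same monomial in $f_v$.

**Step 3: An impossible event.** Let $\mathcal J=\{j\in\Gamma^R:\sum_vj_v=-\gamma_*\}$. For $v\in R$ and $j\in\mathcal J$, put
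$$\phi_{v,j}=1\{\zeta_v=j_v\}\prod_{a\in J\cap\mathbf A,\ c(a)=v}1\{x_a=1\},\qquad Z=\sum_{j\in\mathcal J}\prod_{v\in R}\phi_{v,j}.$$
Vertex $v$ can evaluate $\phi_{v,j}$. If $Z\ne0$, then all treatments in $F$ equal 1 and $\sum_{v\in J}\zeta_v=\gamma_*$. By (H1), some $v\in J$ has $\zeta_v\notin B$. Admissibility now gives the pointwise identity
$$Z\prod_{v\in J}f_v'=0.\tag{11}$$

**Step 4: The perturbation.** For $e=\{u,v\}\in\mathcal E_R$, keep the original types and add new types $(\tau,\pi,\alpha_{e,u},\alpha_{e,v})$. Here $\pi\in\mathbb R$ is the flag probability and $\alpha_{e,u},\alpha_{e,v}\in\mathbb R^{\mathcal J}$. The tables $f_u,f_v$ read only the component $\tau$. For the original types, set $\alpha_{e,u}=\alpha_{e,v}=0$.

A new type has weight $\nu_e(\tau)\,\varpi(\pi,\alpha_{e,u},\alpha_{e,v})$. We choose the finitely supported signed measure $\varpi$ so that, for a polynomial of degree at most $3\ell$, integration returns the sum over $j$ of its coefficients of
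$$\pi\,\alpha_{e,u,j}\,\alpha_{e,v,j}.$$
Such a measure exists because point evaluations span the dual of this polynomial space. Its total mass is zero. For $v\in R$, replace $f_v$ by
$$f_v+\frac t2\,y_v\sum_{j\in\mathcal J}\phi_{v,j}\prod_{e\in\mathcal E_R,\ e\ni v}z_e\,\alpha_{e,v,j}.\tag{12}$$
The rows still sum to one. After padding with types of weight zero, this defines the polynomial map $\Lambda$.

To compute $\Phi$, fix a pattern and the values of the $\ell$ observations, and expand the product of the tables (12). Fix one term of the expansion, and consider one block of the pattern on an edge $e=\{u,v\}\in\mathcal E_R$.

- If the term has no perturbation factor at $u$ or $v$ in this block, the new types contribute zero. The original types contribute as before.
- Otherwise the original types contribute zero. The new types contribute only if there is exactly one perturbation factor at $u$ and one at $v$, with the same index $j$. Each of these factors forces $z_e=1$ in its observation, and each observation with $z_e=1$ supplies a factor $\pi$. Since $\varpi$ extracts the first power of $\pi$, the two factors belong to the same observation. The extracted coefficient does not depend on $j$.

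The tree $\mathcal E_R$ is connected. So in every surviving term, an observation perturbed anywhere is perturbed at all of $R$, with a common index $j$. This is immediate when $|R|=1$. Summing over that index produces the factor $Z$ for the observation, and the sum vanishes by (11). Only the unperturbed terms remain. Together with Step 2, this proves the first identity in (9).

**Step 5: The change in the effect.** Apply the same expansion to one observation under the intervention. The treatment tables are now absent. This gives the second identity in (9), where $\Xi(\vartheta)$ is the weighted sum of $Z\prod_{v\in J\setminus\mathbf A}f_v'$ over the types and the values $(x_v)_{v\in J\setminus\mathbf A}$, with the treatments set to 1.

Evaluate $\Xi$ at the uniform model, using the weights prescribed in Step 2. For fixed $x$, the map $(\kappa_v)_{v\in J}\mapsto(\zeta_v)_{v\in J}$ is a triangular bijection of $\Gamma^J$. The weights of $(\zeta_v)_{v\in J}$ are therefore uniform. Let $\bar g_v$ be the signed mean of $g$ at $v$, which sums to one. Since $J$ contains a treatment,
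$$\Xi=|\Gamma|^{|J\setminus\mathbf A|-|J|}\sum_{\zeta\in\Gamma^J}1\Big\{\sum_{v\in J}\zeta_v=\gamma_*\Big\}\prod_{v\in J\setminus\mathbf A}\bar g_v(\zeta_v)=\frac1{|\Gamma|}.$$
Thus $\Xi$ is not the zero polynomial, which completes the construction required in Step 1. ∎
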